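# CAN ANY LEARNER HAVE SUBMODULAR DATA VALUE, AND AT WHAT COST?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Guarantees for greedy, Shapley and leave-one-out data selection typically assume that test accuracy is a submodular function of the training set. Particular learners are known to violate this assumption. We ask whether *any* learner can satisfy it, and answer for linear classification on the $d$-dimensional sphere. With label noise, or without a core dataset, no consistent learner is submodular. Above a noiseless core of $m$ examples, submodularity forces a curse of dimensionality. Every learner whose valuation is monotone and even weakly submodular on a random pool of polynomial size has risk $\Omega(t^{-6/(d+1)}/(m\sqrt d))$ after $t$ further examples. Conversely, we construct a learner for which a random core makes the valuation *exactly* submodular in every dimension. Its risk is $O_d(m^{-1}(1+t/m)^{-2/(d+1)})$. The exponent $2/(d+1)$ is optimal among submodular learners whose monotonicity survives a small reweighting of the test distribution.

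## 1 INTRODUCTION

Data valuation assigns to each training subset the accuracy of the model trained on it. Much of the theory for optimizing this set function rests on diminishing returns. Monotone submodularity gives greedy selection a $1-1/e$ guarantee (Nemhauser et al., 1978). Together with bounded curvature, it also gives guarantees for selection by Shapley and leave-one-out scores (Anonymous, 2026).

Whether accuracy has this structure is much less clear. Known submodular objectives are mostly surrogates, such as likelihoods (Wei et al., 2015), spectral functions (Bilmes et al., 2026) and version-space volume (Golovin & Krause, 2011). Anonymous (2026), our starting point and the closest earlier work, studies accuracy itself. That paper shows that a one-dimensional threshold learner is not submodular, but that its expected violation is at most $4/m$ above a random core of size $m$. It leaves other learning problems open.

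A counterexample for one learner leaves room for a better learner. Indeed, any classification rule can be modified at little cost so that its expected accuracy increases with the sample size (Bousquet et al., 2022). Some maximum likelihood estimators even have diminishing returns in expectation (Sellke & Yin, 2025). Those results average over the training set, whereas selection has to compare individual sets.

Our main theorem shows that no cheap repair exists for individual sets. For halfspaces, a learner with even weak diminishing returns needs exponentially many examples in the dimension to improve on its core by more than a polynomial factor (Theorem 4.1). This holds for every learner, including improper and randomized ones that know the input distribution. The violations occur within an ordinary i.i.d. pool. With label noise or without a core, exact submodularity rules out consistency altogether (Theorems 3.1 and 3.2).

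We then determine what a core can achieve. In every dimension, one explicit learner has *zero* submodularity defect above a large random core (Theorem 5.1). Its convergence exponent $2/(d+1)$ is optimal under a mild robustness condition (Theorem 4.2). For $d\ge6$, the best defect attainable by learners with the usual $1/t$ rate is $\Theta(1/m)$, the same order as all the risk that remains (Theorem 4.3). This answers the open question of Anonymous (2026) for linear classifiers.

## 2 Preliminaries and Problem Setup

Inputs are drawn from a distribution $\mu$ and labelled by a target $h$ with values in $\{\pm1\}$. A predictor is a function $f$ with values in $[-1,1]$, read as the mean of a randomized label. Its risk is

$$L_h(f)=\tfrac12\big(1-\mathbb E_\mu[fh]\big).$$

A *learner* is a measurable map $(S_0,T)\mapsto f(S_0;T)$ from a core $S_0$ and a finite multiset $T$ of further examples to a predictor. Its internal randomness is averaged into $f$. The valuation above the core and its marginals are

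$$v(T)=-L_h(f(S_0;T)),\qquad \Delta(z\mid A)=v(A\cup\{z\})-v(A).$$

A *pool* is an indexed collection of examples, which may contain duplicates. A learner is *consistent* for $h$ if, with the core size fixed and all examples i.i.d., $\mathbb E L_h\to0$ as $|T|\to\infty$.

**Definition 2.1 (Approximate submodularity).** *Let $\alpha\in(0,1]$ and $\sigma\ge0$. A valuation is $(\alpha,\sigma)$-submodular on a pool $P$ if for all $A\subseteq B\subseteq P$ and $z\in P\setminus B$,*

$$\Delta(z\mid A)\ge-\sigma,\qquad \alpha\,\Delta(z\mid B)\le\Delta(z\mid A)+\sigma .$$

*When $\sigma=0$ we say $\alpha$-submodular. Thus $1$-submodular means monotone and submodular.*

**The defect.** Following Anonymous (2026), let $\sigma^\star(v;S_0)$ be the supremum of $\Delta(z\mid B)-\Delta(z\mid A)$ over $A\subseteq B$ and $z\notin B$ in all finite, correctly labelled pools. Adding $j$ copies of $z$ to $A$ changes $v$ by at most $j(\Delta(z\mid A)+\sigma^\star)$. Since $v$ is bounded, $\Delta(z\mid A)\ge-\sigma^\star$. Hence every valuation is $(1,\sigma^\star)$-submodular.

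**Linear classification.** In Sections 4 and 5, $\mu$ is uniform on the sphere $\mathbb S^d\subset\mathbb R^{d+1}$ and the targets are $h_\theta(x)=\operatorname{sign}\langle\theta,x\rangle$. The *version space* of a core is the set of $\theta\in\mathbb S^d$ that label it correctly. We write $\mathcal R_m(t)$ for the expected risk when $\theta$ is uniform, the core has $m$ i.i.d. examples and $T$ has $t$ more.

## 3 Without a Core, or With Noise, No Consistent Learner Is Submodular

We first identify the regime in which submodularity is possible at all.

**Theorem 3.1 (A core is necessary).** *Let $\mathcal H$ be a class closed under negation. Suppose it has a countable subclass $\mathcal H_0$ such that, for almost every pair $(x,x')$, the product $g(x)g(x')$ takes both signs as $g$ ranges over $\mathcal H_0$. If a learner with an empty core is consistent for all targets in $\mathcal H$, then for some target its valuation on an infinite i.i.d. pool is almost surely not submodular.*

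Halfspaces satisfy the hypothesis for every $d\ge1$.

*Proof sketch.* Split the inputs according to whether two targets agree. Consistency and submodularity force the valuation to be additive across every such split. It is then additive over single points, and a bounded additive valuation cannot improve on average. □

**Theorem 3.2 (No core helps under noise).** *Suppose labels are flipped independently with probability $\gamma\in(0,1/2)$, and fix any core size. If a learner is consistent for two targets $h,h'$ with $\mu(h\ne h')>0$, then under $h$ its valuation on an infinite i.i.d. pool is almost surely not submodular above the core.*

*Proof sketch.* A noisy pool contains subsets that look like samples from $h'$. Further data are worth little to a learner that has found $h$, and much more once such a subset has misled it. Appendix A proves both theorems. □

## 4 Even Above a Core, Submodularity Forces a Curse of Dimensionality

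The remaining case has correct labels and a core. Our main theorem shows that diminishing returns are exponentially expensive there.

**Theorem 4.1 (Submodular learners are slow).** *There is an absolute constant $C$ with the following property. Let $d\ge2$, $m\ge0$, $t\ge1$ and $\alpha\in(0,1]$, and let*

$$\Lambda=(m+1)\sqrt d\,(t/\alpha)^{6/(d+1)},\qquad n\ge C\,d\,(t/\alpha)^2\Lambda .$$

*Draw a uniform target, an i.i.d. core of size $m$ and an i.i.d. pool of size $n$. If a learner's valuation is $\alpha$-submodular on the pool with probability at least $0.9$, then*

$$\mathcal R_m(t)\ge\frac1{C\Lambda}.$$

For all $t\le\alpha2^d$, the risk therefore stays at $\Omega(1/((m+1)\sqrt d))$. A learner with the usual risk $O(d/(m+t))$ passes this level at $t=O(d^{3/2}(m+1))$. So for polynomial core sizes, it fails every inverse-polynomial relaxation of submodularity on a pool of polynomial size, with probability at least $0.1$.

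*Proof sketch.* To distinguish two nearby targets, a learner must gain from examples close to the decision boundary. We hide each such example in a symmetric group of $M$ examples whose other members are far from that boundary.

The Shapley values of any bounded $M$-player game have $\ell_1$ norm $O(\sqrt M)$. We apply this to the prediction at each test point. The hidden example is then worth only $O(1/\sqrt M)$ on average within its group. Diminishing returns carry this bound to every larger context, so the learner gains almost nothing from the informative examples. Appendix B gives the full proof. □

Monotonicity alone has no such cost. The learner that flips a coin unless all consistent halfspaces agree is monotone, and it has risk $O_d(1/(m+t))$ by Lemma C.1.

**The sharp exponent.** Call a core *$\alpha$-good* if, for every target in its version space, the valuation is $\alpha$-submodular on all finite, correctly labelled pools. Call it *$\eta$-robust*, for $\eta\in(0,1)$, if all these marginals stay nonnegative when the test distribution is reweighted by any function with values in $[1-\eta,1+\eta]$.

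**Theorem 4.2 (Rates above good cores).** *Let $d\ge2$ and $m\ge1$. There is $c>0$, depending only on $d$, such that the following hold for all $t\ge1$.*

1. *If the random core is $\alpha$-good and $\eta$-robust with probability at least $0.9$, then*
$$\mathcal R_m(t)\ge\frac cm\Big(1+\frac{t\,\mathcal R_m(0)}{\alpha\eta}\Big)^{-2/(d+1)}.$$
2. *If it is $\alpha$-good with probability at least $0.9$, then*
$$\mathcal R_m(t)\ge\frac cm\min\Big\{\Big(1+\frac{t\,\mathcal R_m(0)}\alpha\Big)^{-2/(d+1)},\ \Big(1+\frac t{\alpha m}\Big)^{-4/(d-1)}\Big\}.$$

**Theorem 4.3 (The defect of fast learners).** *Let $d\ge6$ and $m,K\ge1$. Every learner with $\mathcal R_m(t)\le K/(m+t)$ for all $t\ge0$ satisfies*

$$\mathbb E\,\sigma^\star(v;S_0)\ge c_{d,K}/m .$$

*Conversely, every learner that outputs a halfspace with zero training error has $\mathcal R_m(t)\le C_d/(m+t)$ and $\mathbb E\,\sigma^\star(v;S_0)\le C_d/m$.*

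*Proof sketch.* Replace the random group by nested layers, each a packing of the sphere. For the target at their common centre, the marginals sum to at most the risk of the core. Robustness, or the Shapley bound, compares these marginals with those for the true target. See Appendix B.5. □

**Remark 4.4 (Additive guarantees).** Selection guarantees based on the defect lose $O(k\sigma^\star)$ for a budget of $k$ points (Anonymous, 2026, Remark 5.2). For fast learners, Theorem 4.3 makes this term at least of order $k/m$ in expectation. The total available gain is only $O(1/m)$. Enlarging the core shrinks both at the same rate.

## 5 A Large Core Can Restore Submodularity Exactly

We now build a learner that matches Theorem 4.2. It keeps every classifier that violates no example by more than a fixed tolerance. It predicts with their first moment and flips a coin near the resulting boundary.

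**The learner.** Write an example $(x,y)$ as $z=yx$. The parameters are a tolerance $r$, an anchor $a\in\mathbb R^{d+1}$ and a radius $b$, with defaults $(r,a,b)=(\pi/8,0,1)$. Let $\omega$ be the $\mu$-measure of a cap of angular radius $r$. For $S=S_0\cup T$, set

$$K(S)=\{c\in\mathbb S^d:\ |c-a|\le b,\ \ \langle c,z\rangle\ge-\sin r\ \text{ for all }z\in S\},$$

$$\Phi=b\Big(\frac{\mu(K(S))}\omega-1\Big),\qquad \hat\theta=a+\frac1\omega\int_{K(S)}(c-a)\,d\mu(c).$$

Predict $\operatorname{sign}\langle\hat\theta,x\rangle$ if $|\langle\hat\theta,x\rangle|>W(\Phi):=\Phi+\Phi^{3/2}$, and flip a fair coin otherwise.

The default learner knows neither the input distribution nor which examples form the core. The *tuned* learner takes $r$ to be the angular diameter of the core's version space, $a$ a point of that space and $b=2r$. It reverts to the defaults if the diameter exceeds $\pi/8$.

**Theorem 5.1 (Zero defect in every dimension).** *Let $d\ge1$. Both learners have monotone valuations for every test distribution. Suppose training and test inputs follow a distribution $\nu$ with a positive $C^2$ density. Then there are $c,C>0$, depending only on $d$ and $\nu$, such that for every target and every $m\ge1$:*

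1. *With probability at least $1-Ce^{-cm}$, both learners have $\sigma^\star(v;S_0)=0$ for all targets in the core's version space.*
2. *The default learner has expected risk at most $C(m+t)^{-2/(d+1)}$.*
3. *The tuned learner has expected risk at most $Cm^{-1}(1+t/m)^{-2/(d+1)}$.*

*Proof sketch.* The set $K(S)$ contains the cap of radius $r$ around the target. Its excess volume $\Phi$ therefore bounds the error of $\hat\theta$, and the risk is half the mass of the coin-flipping band. The volume that examples remove from $K$ is a coverage function, whose first and second differences dominate those of $\hat\theta$. Once $\Phi$ is small, the convexity of $\Phi^{3/2}$ outweighs every other second-order term. See Appendix C. □

Above such a core, greedy selection attains a $1-1/e$ fraction of the best possible reduction in true risk, with no additive loss. For $\nu=\mu$, these cores are $1$-good and $\eta$-robust for every $\eta$. So for $d\ge2$ and large $m$, the best risk among robust submodular learners with $\mathcal R_m(0)=O_d(1/m)$ is

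$$\Theta_{d,\eta}\big(m^{-1}(1+t/m)^{-2/(d+1)}\big).$$

**Remark 5.2 (Ideas from elsewhere).** Predicting only certified labels goes back to Rivest & Sloan (1988). Version-space volume is a standard coverage objective (Golovin & Krause, 2011). The exponent $2/(d+1)$ and its cap geometry are familiar from random polytopes (Bárány & Larman, 1988). Our lower bounds use Le Cam's two-point method, with configurations that resemble the star sets of Hanneke & Yang (2015).

## 6 Discussion

A large core can make accuracy exactly submodular, but in high dimension only for a learner that makes very slow use of new data. When greedy or score-based selection succeeds with a sample-efficient linear classifier, global diminishing returns cannot be the general explanation. Weaker conditions, such as the submodularity ratio of Das & Kempe (2011) along the greedy path, are not excluded by our results.

One gap remains. Without robustness, we show only that the best exponent lies between $2/(d+1)$ and $4/(d-1)$. The latter bound excludes the rate $1/t$ only for $d\ge6$. The exact exponent in that case is an **open question**.

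## A Proofs for Section 3

Fix a target and a core. If submodularity fails with positive probability on an i.i.d. pool of some finite size, then it fails almost surely on an infinite pool, which contains infinitely many independent blocks of that size. So on an infinite pool it holds with probability $0$ or $1$.

### A.1 Proof of Theorem 3.1

Suppose submodularity holds almost surely for every target. For a finite set $S$ of pool inputs, let $a_h(S)=\mathbb E_\mu[fh]$, where $f$ is trained on $S$ labelled by $h$. This is an increasing affine function of the valuation.

Fix $h\in\mathcal H$ and $g\in\mathcal H_0$, and let $E=\{x:h(x)=g(x)\}$. For each of the four targets $u=h,-h,g,-g$, put

$$I_u(S)=a_u(S\cap E)+a_u(S\setminus E)-a_u(S)-a_u(\emptyset).$$

Submodularity makes $I_u$ nondecreasing in $S$, and $I_u(\emptyset)=0$.

The targets $h$ and $g$ give $S\cap E$ the same labels, so

$$a_h(S\cap E)+a_g(S\cap E)\le\mathbb E_\mu|h+g|=2\mu(E).$$

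The same holds for the pair $(-h,-g)$. On $S\setminus E$, the pairs $(h,-g)$ and $(-h,g)$ each give the bound $2(1-\mu(E))$. Also $\sum_u a_u(\emptyset)=0$. Summing over $u$ gives

$$0\le I_h(S)\le4-\sum_u a_u(S).$$

By consistency, the right side tends to zero in expectation along prefixes of the pool. Since $I_h$ is nondecreasing, it vanishes almost surely on all finite sets. This holds simultaneously for all $g\in\mathcal H_0$.

Almost surely, any two pool inputs are separated by one of the sets $E$. Induction on $|S|$ now gives

$$a_h(S)-a_h(\emptyset)=\sum_{x\in S}\big(a_h(\{x\})-a_h(\emptyset)\big).$$

The expectation of this expression is bounded and proportional to $|S|$, so it is zero. Consistency then forces $a_h(\emptyset)=1$. The same argument gives $a_{-h}(\emptyset)=1$, which contradicts $a_{-h}(\emptyset)=-a_h(\emptyset)$. □

### A.2 Proof of Theorem 3.2

The noisy test error is $\gamma+(1-2\gamma)L_h$, so it suffices to consider $L_h$. We write $L_h(T)$ for $L_h(f(S_0;T))$. Let $\mathcal G$ be the event that the core is one above which submodularity holds almost surely.

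Draw independent noisy samples $T_1,T_3$ from $h$ and $T_2$ from $h'$. The two laws of a single example have likelihood ratio between $\gamma/(1-\gamma)$ and its inverse. By absolute continuity, submodularity holds almost surely on $T_1\cup T_2\cup T_3$ on the event $\mathcal G$. On that event,

$$L_h(T_1\cup T_2)\le L_h(T_1\cup T_2)+L_h(T_1\cup T_3)\le L_h(T_1)+L_h(T_1\cup T_2\cup T_3).$$

Changing the law of a fixed number of examples multiplies the expected risk by a bounded factor, so it preserves consistency. Multiply the display by $\mathbf 1_{\mathcal G}$, take expectations and pass to three limits in order.

- As $|T_3|\to\infty$, the last term tends to zero.
- As $|T_2|\to\infty$, the predictor trained on $T_1\cup T_2$ tends to $h'$. The left side tends to $\Pr(\mathcal G)\,\mu(h\ne h')$.
- As $|T_1|\to\infty$, the remaining term tends to zero.

Hence $\Pr(\mathcal G)=0$. □

## B Proofs for Section 4

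### B.1 Spherical facts and a Shapley bound

Given $\theta$, a random example $z=yx$ is uniform on the hemisphere around $\theta$, and $y$ is an independent fair sign. Every example constructed below carries such a sign, which we suppress.

The *margin* of $z$ at $\theta$ is $\arcsin\langle z,\theta\rangle$. It is $1$-Lipschitz in $\theta$ for angular distance. We use three standard facts for $d\ge2$.

- The margin of a random example has density $2\kappa\cos^{d-1}g$ on $(0,\pi/2)$, where $\kappa=\Gamma(\frac{d+1}2)/(\sqrt\pi\,\Gamma(\frac d2))\in[\frac12,\,0.4\sqrt d]$.
- Two targets at angle $\varepsilon$ disagree on mass $\varepsilon/\pi$.
- A cap of Euclidean radius $\delta\le1$ in $\mathbb S^{d-1}$ has measure at most $\delta^{d-1}/2$. Hence there is a $\delta$-separated set of at least $2\delta^{-(d-1)}$ points.

**Lemma B.1.** *The Shapley values of any $F:2^{[M]}\to[-1,1]$ satisfy $\sum_k|\psi_k|\le\pi\sqrt M$.*

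*Proof.* Let $U$ contain each player independently with probability $p$. The variables $\chi_k=(\mathbf 1_{k\in U}-p)/\sqrt{p(1-p)}$ are orthonormal. Owen's (1972) formula gives

$$\psi_k=\int_0^1\mathbb E_p\big[F(U\cup\{k\})-F(U\setminus\{k\})\big]\,dp=\int_0^1\frac{\mathbb E_p[F\chi_k]}{\sqrt{p(1-p)}}\,dp .$$

By the Bessel and Cauchy–Schwarz inequalities, $\sum_k|\mathbb E_p[F\chi_k]|\le\sqrt M$. Finally, $\int_0^1(p(1-p))^{-1/2}dp=\pi$. □

### B.2 Stars

Fix $\delta\in(0,1]$ and integers $M\ge1$ and $1\le J\le4/\delta^2$. Put

$$\rho=\frac1{100(m+1)\sqrt d},\qquad \varepsilon=\frac{\rho\delta^2}4,\qquad \rho_i=\rho+(i-1)\varepsilon\quad(i\in[J]).$$

Note that $\rho_i+\varepsilon\le2\rho$.

**Construction.** A *star* has a uniform centre $c\in\mathbb S^d$ and unit vectors $e_1,\dots,e_M$ orthogonal to $c$. In a *free* star, these vectors are independent and uniform. In a *packed* star, they are a uniformly random orthogonal image of a fixed $\delta$-separated set.

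Draw independent $g_{ik}\in(0,\varepsilon)$ with density proportional to $\cos^{d-1}(\rho_i+g)$. This density is at least $1/(2\varepsilon)$, because $\cos^{d-1}(2\rho)\ge1/2$. Define

$$z_{ik}=\sin(\rho_i+g_{ik})\,c+\cos(\rho_i+g_{ik})\,e_k,\qquad \theta_{ik}=\cos(\rho_i)\,c-\sin(\rho_i)\,e_k .$$

All the examples $z_{ik}$ are correctly labelled for $c$. The target $\theta_{ik}$ lies within angle $2\rho$ of $c$, and $z_{ik}$ has margin $g_{ik}$ at $\theta_{ik}$.

A star also has a uniformly random distinguished index $(i,k)$. Its *companions* are the examples $z_{jl}$ with $j>i$, or with $j=i$ and $l\ne k$. The star is *separated* if $|e_k-e_l|\ge\delta$ for all $l\ne k$.

**Companions are far from the boundary.** In a separated star, every companion has margin greater than $\varepsilon$ at $\theta_{ik}$. For $j>i$,

$$\langle z_{jl},\theta_{ik}\rangle\ge\sin(\rho_j+g_{jl}-\rho_i)>\sin\varepsilon .$$

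For $j=i$, the inequality $\langle e_k,e_l\rangle\le1-\delta^2/2$ gives

$$\langle z_{il},\theta_{ik}\rangle\ge\tfrac12\delta^2\sin\rho_i\cos\rho_i>\varepsilon .$$

**The value of an example in its star.** Draw the core inputs independently of the star, and let $S_0^c$ denote these inputs labelled by $c$. Let $\psi_{ik}(x)$ be the Shapley value of player $k$ in the game

$$U\longmapsto f\big(S_0^c;\ \{z_{jl}:j>i\}\cup\{z_{il}:l\in U\}\big)(x).$$

Put $s_{ik}(\vartheta)=\frac12\mathbb E_\mu[\psi_{ik}h_\vartheta]$. This is an average of marginals $\Delta(z_{ik}\mid A)$ over sets $A$ of companions, for the target $\vartheta$ and the core $S_0^c$. By Lemma B.1,

$$\sum_k|\psi_{ik}(x)|\le\pi\sqrt M\qquad\text{for all }i\text{ and }x. \tag{1}$$

### B.3 The two-target inequality

Draw $\theta$ uniformly, and draw $\theta'$ uniformly at angle $\varepsilon$ from it. Independently draw the core inputs and a set $T$ of $t$ inputs. Let $D\subseteq T$ be the inputs on which the two targets disagree. Given the targets and the core, $\mathbb E|D|=t\varepsilon/\pi$.

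For each $\vartheta\in\{\theta,\theta'\}$, label $T$ by $\vartheta$. To every resulting example $z$ of margin below $\varepsilon$, attach a star drawn conditionally on $(\theta_{ik},z_{ik})=(\vartheta,z)$. The stars are drawn independently of the core inputs, but they may depend on one another. A star is *active* if its input lies in $D$. Almost surely, each input in $D$ has two active stars, one for each target.

The pairs $(\vartheta,z)$ and $(\theta_{ik},z_{ik})$ both have orthogonally invariant laws, and such a law is determined by the law of the margin. On $(0,\varepsilon)$, the first margin has density at most $2\kappa$ and the second has density at least $1/(2\varepsilon)$. So for any nonnegative function $V$ of a star and the core inputs,

$$\mathbb E\sum_{\text{active stars}}V\le8\kappa\varepsilon t\,\mathbb EV. \tag{2}$$

On the right, the star has the unconditional law of Section B.2.

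Let $\mathcal E_0$ be the event that all core examples have margin greater than $3\rho$ at $\theta$. Then $\Pr(\mathcal E_0)\ge1-6\kappa\rho m\ge0.97$. On $\mathcal E_0$, the two targets and the centres of all attached stars label the core identically.

**Lemma B.2.** *Let $\sigma_\vartheta\ge0$ be a function of the target and the core inputs, with mean $\bar\sigma$. Suppose the following hold on an event $\mathcal E\subseteq\mathcal E_0$ of probability at least $3/4$.*

- *Every active star is separated and satisfies $s_{ik}(\theta_{ik})\le V$.*
- *For each $\vartheta\in\{\theta,\theta'\}$, the valuation is $(\alpha,\sigma_\vartheta)$-submodular on $T$ together with the companions of the active stars.*

*Then*

$$\mathcal R_m(t)\ge\varepsilon\Big[\frac1{10}-\frac t\alpha\big(4\kappa\,\mathbb EV+JM\bar\sigma\big)\Big]. \tag{3}$$

*Proof.* Work on $\mathcal E$. Let $G$ consist of $T\setminus D$ and the companions of all active stars. There are at most $2JM|D|$ companions. Each has margin greater than $\varepsilon$ at one target, so it is correctly labelled for both.

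The learner therefore returns the same predictor on $G$ under both targets. Writing $L_\vartheta(\cdot)$ for the risk after training above the core, we get

$$L_\theta(G)+L_{\theta'}(G)\ge\varepsilon/\pi. \tag{4}$$

Fix $\vartheta$, and add the inputs of $D$ to $G$ one at a time, labelled by $\vartheta$. When $z$ is added, all its companions are present. Its marginal is thus at most $(\Delta(z\mid A)+\sigma_\vartheta)/\alpha$ for every set $A$ of its companions. Averaging over $A$ bounds it by $(V+\sigma_\vartheta)/\alpha$.

The final set $G\cup D$ is $T$ together with the companions. Each companion raises the risk by at most $\sigma_\vartheta$. Hence

$$L_\vartheta(G)\le L_\vartheta(T)+2JM|D|\sigma_\vartheta+\frac1\alpha\sum_{\text{active stars of }\vartheta}(V+\sigma_\vartheta).$$

Insert this in (4). All terms are nonnegative, so we may take expectations and apply (2):

$$\frac{3\varepsilon}{4\pi}\le2\mathcal R_m(t)+\frac{8\kappa\varepsilon t}\alpha\,\mathbb EV+\frac{2t\varepsilon}\pi\Big(2JM+\frac1\alpha\Big)\bar\sigma .$$

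Since $3/(8\pi)>1/10$ and $2JM+1/\alpha\le3JM/\alpha$, this implies (3). □

### B.4 Proof of Theorem 4.1

Use free stars with

$$J=1,\qquad Q=100\sqrt d\,t/\alpha,\qquad M=\lceil Q^2\rceil,\qquad \delta=Q^{-3/(d+1)}.$$

The factor $(100\sqrt d)^{6/(d+1)}$ is bounded by an absolute constant. For large enough $C$, we therefore have $\varepsilon/20\ge1/(C\Lambda)$ and $n\ge t+4M/\varepsilon$.

**Finding the stars in the pool.** Extend the pool inputs to an infinite i.i.d. sequence, and let $T$ be the first $t$ of them. The pair $(\vartheta,z)$ determines the centre $c$ of its star. Given that pair, the companions are independent random examples for the target $c$, conditioned to have margin in $(\rho,\rho+\varepsilon)$ at $c$. We may thus take them to be the first $M-1$ inputs after $T$ with such a margin, labelled by $c$.

An input qualifies with probability at least $\kappa\varepsilon\ge\varepsilon/2$. The expected number of qualifying inputs in the rest of the pool is at least $2M$. By Chernoff's bound, a given star needs an input outside the pool with probability at most $e^{-M/4}$. It fails to be separated with probability at most $M\delta^{d-1}/2$.

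The probability that some active star fails in either way is at most

$$\frac{t\varepsilon}\pi\big(M\delta^{d-1}+2e^{-M/4}\big)\le\frac{t\rho}{2\pi Q}+Qe^{-Q^2/4}<0.02 .$$

**Applying Lemma B.2.** Both targets are uniform and independent of the inputs. Each valuation is therefore $\alpha$-submodular on the pool with probability at least $0.9$. The hypotheses of the lemma hold with $\sigma_\vartheta=0$ and $V=|s_{ik}(\theta_{ik})|$, on an event of probability at least $1-0.03-0.2-0.02=3/4$.

By (1), $\mathbb EV\le\pi/(2\sqrt M)$. Hence $4\kappa t\,\mathbb EV/\alpha\le0.8\pi/100<1/20$, and (3) gives

$$\mathcal R_m(t)\ge\varepsilon/20\ge1/(C\Lambda).\qquad\square$$

### B.5 Proofs of Theorems 4.2 and 4.3

Use packed stars, which are always separated, with $M=\lceil\delta^{-(d-1)}\rceil$ and $J=\lfloor4/\delta^2\rfloor$. Then $JM\ge\delta^{-(d+1)}$.

Within a layer, the Shapley values sum to the total gain from that layer. These gains telescope across layers, so

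$$\sum_{i,k}s_{ik}(c)\le L_c\big(f(S_0^c;\emptyset)\big). \tag{5}$$

The right side has expectation $\mathcal R_m(0)$.

All the classifiers $h_{\theta_{ik}}$ agree with $h_c$ outside the band of inputs with margin at most $2\rho$ at $c$. This band has mass at most $4\kappa\rho$. Integrating (1) over it gives

$$\frac1{JM}\sum_{i,k}\big|s_{ik}(\theta_{ik})-s_{ik}(c)\big|\le\frac{4\pi\kappa\rho}{\sqrt M}\le4\pi\kappa\rho\,\delta^{(d-1)/2}. \tag{6}$$

*Proof of Theorem 4.2.* Let $\mathcal E$ be the part of $\mathcal E_0$ on which the core has the assumed property, so $\Pr(\mathcal E)\ge0.87$. Take $\sigma_\vartheta=0$. Let $V=|s_{ik}(\theta_{ik})|$ if $S_0^c$ has that property, and $V=0$ otherwise. For cores with the property, $s_{ik}(c)\ge0$.

For part 1, let $u$ be the change in the predictor when one star example is added to a set of other star examples. Robustness with the weight $1-\eta\operatorname{sign}(uh_c)$ gives $\eta\,\mathbb E_\mu|u|\le\mathbb E_\mu[uh_c]$. Averaging yields $|s_{ik}(\theta_{ik})|\le s_{ik}(c)/\eta$. By (5),

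$$\mathbb EV\le\mathcal R_m(0)\,\delta^{d+1}/\eta .$$

In this case choose $\delta=c_0\big(1+t\mathcal R_m(0)/(\alpha\eta)\big)^{-1/(d+1)}$.

For part 2, (5) and (6) give

$$\mathbb EV\le\mathcal R_m(0)\,\delta^{d+1}+4\pi\kappa\rho\,\delta^{(d-1)/2}.$$

In this case choose

$$\delta=c_0\min\big\{(1+t\mathcal R_m(0)/\alpha)^{-1/(d+1)},\ (1+t/(\alpha m))^{-2/(d-1)}\big\}.$$

In both cases, a small enough $c_0=c_0(d)$ makes the bracket in (3) at least $1/20$. Thus $\mathcal R_m(t)\ge\rho\delta^2/80$, as claimed. □

*Proof of Theorem 4.3.* Take $\alpha=1$, $\mathcal E=\mathcal E_0$ and $V=|s_{ik}(\theta_{ik})|$. Let $\sigma_\vartheta$ be the defect for the target $\vartheta$, or any measurable majorant of it. Since $s_{ik}(c)\ge-\sigma_c$, we have $|s_{ik}(c)|\le s_{ik}(c)+2\sigma_c$. By (5) and (6),

$$\mathbb EV\le\frac Km\,\delta^{d+1}+4\pi\kappa\rho\,\delta^{(d-1)/2}+2\bar\sigma .$$

Let $t=\lceil20K/\varepsilon\rceil\le C_dKm/\delta^2$. Then $\mathcal R_m(t)\le\varepsilon/20$, and (3) implies

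$$\frac1{20}\le C_d'\big(K^2\delta^{d-1}+K\delta^{(d-5)/2}\big)+t(8\kappa+JM)\,\bar\sigma .$$

Because $d\ge6$, we can fix $\delta=\delta(d,K)$ so that the first term is at most $1/40$. Then $JM$ is a constant and $t=O_{d,K}(m)$, so $\bar\sigma\ge c_{d,K}/m$.

For the converse, let $\lambda$ be the angular diameter of the core's version space. A halfspace with zero training error has risk in $[0,\lambda/\pi]$, so $\sigma^\star\le2\lambda/\pi$. Lemma C.1, applied to $m$ and to $m+t$ examples, gives both bounds. □

## C Proof of Theorem 5.1

The constants $C,C_1,c_1,c_2$ depend only on $d$ and $\nu$. Given the target $\theta$, write an example as $z=\sin(g)\,\theta+\cos(g)\,e$, with $e$ a unit vector orthogonal to $\theta$. Write a point at angle $\varphi$ from $\theta$ as $c=\cos(\varphi)\,\theta-\sin(\varphi)\,e_0$. Then

$$\langle c,z\rangle=\sin g\cos\varphi-\cos g\sin\varphi\,\langle e,e_0\rangle. \tag{7}$$

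### C.1 The version space of a random core

**Lemma C.1.** *The angular diameter $\lambda$ of the version space of $m$ random examples satisfies $\Pr(\lambda>s)\le Ce^{-c_1sm}$ for all $s>0$. In particular, $\mathbb E\lambda\le C/m$.*

*Proof.* Partition the possible directions $e$ into finitely many sets of positive measure and Euclidean diameter at most $1$. Let $u\le1$. With probability at least $1-Ce^{-c_2um}$, each set contains the direction of an example with margin at most $u$.

On that event, every $e_0$ has such an example with $\langle e,e_0\rangle\ge1/2$. By (7), a point of the version space then has $\varphi<\pi/2$ and $\tan\varphi\le2\tan u$. So $\varphi\le2u$ and $\lambda\le4u$. Since $\lambda\le\pi$ always, the claim follows. □

### C.2 Correctness and monotonicity

For both learners, $r\le\pi/8$ and $b\le3r$. For every target $\theta$ consistent with $S$, the set $K(S)$ contains the cap $K_\theta$ of radius $r$ around $\theta$. That cap has mean $\beta\theta$ for some $\beta\in[\cos r,1]$. The learner's state is therefore

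$$Y(S):=(\Phi,\hat\theta)=(0,\beta\theta)+\frac1\omega\int_{K(S)\setminus K_\theta}(b,\ c-a)\,d\mu(c). \tag{8}$$

The integrand lies in the convex cone $\mathcal C=\{(u,q):|q|\le u\}$. In particular,

$$|\hat\theta-\beta\theta|\le\Phi\le W(\Phi).$$

Every prediction made without a coin flip is thus correct. The risk equals

$$\ell(Y)=B\big(\hat\theta,W(\Phi)\big),\qquad\text{where}\quad B(p,w)=\tfrac12\,\nu\{x:|\langle p,x\rangle|\le w\}.$$

Adding $(u,q)\in\mathcal C$ to the state changes $|\langle\hat\theta,x\rangle|$ by at most $u$. It raises $W$ by at least $u$, because $W'\ge1$. So $\ell$ is nondecreasing along $\mathcal C$, for any test distribution. By (8), adding an example subtracts an element of $\mathcal C$ from the state. This proves monotonicity.

### C.3 Exact submodularity

For a unit vector $p$, the density of $\langle p,x\rangle$ under $\nu$ is positive on $[-1/2,1/2]$. It is $C^2$ jointly in $p$ and its argument. Hence $B$ is $C^2$ on the compact region where $1/2\le|p|\le2$ and $0\le w\le1/4$. On that region,

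$$\partial_wB\ge c_1>0,\qquad \|\nabla^2B\|\le C_1 .$$

States with $|\hat\theta-\beta\theta|\le\Phi\le1/8$ map into this region and have $W'(\Phi)\le2$. For $\Phi>0$, the mixed second derivative of $\ell$ along $(1,q),(1,q')\in\mathcal C$ is

$$W''\,\partial_wB+\nabla^2B\big[(q,W'),(q',W')\big]\ \ge\ \tfrac34c_1\Phi^{-1/2}-5C_1 .$$

Choose $\Phi_0\in(0,1/8]$ so that this is nonnegative for $0<\Phi\le\Phi_0$.

Suppose $\Phi(S_0)\le\Phi_0$. Take $S\supseteq S_0$ and two further examples $z,z'$, all correctly labelled. Let $Y_0=Y(S\cup\{z,z'\})$. Split $K(S)\setminus K(S\cup\{z,z'\})$ into the points removed only by $z'$, only by $z$, and by both. Let $\xi_1,\xi_2,\xi_3\in\mathcal C$ be their contributions to (8). Then

$$Y(S\cup\{z\})=Y_0+\xi_1,\qquad Y(S\cup\{z'\})=Y_0+\xi_2,\qquad Y(S)=Y_0+\xi_1+\xi_2+\xi_3 .$$

The parallelogram spanned by $\xi_1,\xi_2$ at $Y_0$ consists of states with $|\hat\theta-\beta\theta|\le\Phi\le\Phi_0$. Use monotonicity along $\xi_3$, and integrate the mixed derivative over the parallelogram, passing to the limit if $\Phi=0$ at its corner. This gives

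$$\ell(Y(S))+\ell(Y_0)\ \ge\ \ell(Y_0+\xi_1+\xi_2)+\ell(Y_0)\ \ge\ \ell(Y_0+\xi_1)+\ell(Y_0+\xi_2).$$

So adding $z'$ never increases the marginal of $z$. By induction, $\sigma^\star(v;S_0)=0$ for every target in the version space whenever $\Phi(S_0)\le\Phi_0$.

### C.4 The rate and the size of the core

Let $c$ lie at angle $r+s$ from $\theta$, with $0<s\le r$. Suppose an example has $g\le s/8$ and $\langle e,e_0\rangle\ge1-s/(8r)$. By (7),

$$\langle c,z\rangle\le-\sin(r+7s/8)+s/4<-\sin r .$$

The last step uses $\cos\ge1/\sqrt2$ on $[0,2r]$. A random example therefore removes $c$ with probability at least $c_2\,r\,(s/r)^{(d+1)/2}$.

Under $\mu$, the removal probability is proportional to the measure of the intersection of two caps, centred at $\theta$ and $-c$. It is therefore nondecreasing in the angle between $c$ and $\theta$. Since $\nu$ has density bounded below, points at angle greater than $2r$ are removed with probability at least $c_2r$.

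The initial set $K(\emptyset)$ has measure at most $C\omega$. After $t$ random examples,

$$\mathbb E\Phi\le C\int_0^r e^{-c_2tr(s/r)^{(d+1)/2}}\,ds+Cre^{-c_2tr}\le Cr(1+rt)^{-2/(d+1)}. \tag{9}$$

A coin is flipped only where $\beta|\langle\theta,x\rangle|\le W(\Phi)+\Phi$. The risk is thus at most $C\Phi$.

**Default learner.** Here $r$ is a constant and (9) applies to all $m+t$ examples, which proves part 2. By Markov's inequality, a block of some constant number $m_0$ of examples gives $\Phi\le\Phi_0$ with probability at least $1/2$. Adding examples never increases $\Phi$. Splitting the core into blocks gives

$$\Pr\big(\Phi(S_0)>\Phi_0\big)\le2^{-\lfloor m/m_0\rfloor}.$$

**Tuned learner.** Here $r=\min\{\lambda,\pi/8\}$ and $\Phi(S_0)\le Cr$. By Lemma C.1, $\Pr(\Phi(S_0)>\Phi_0)$ is exponentially small in $m$. With Section C.3, this completes part 1.

Finally, apply (9) conditionally on the core. By Jensen's inequality and $\mathbb Er\le C/m$, the expected risk is at most

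$$C\min\Big\{\mathbb Er,\ \ t^{-2/(d+1)}\,(\mathbb Er)^{(d-1)/(d+1)}\Big\}\le\frac{C'}m\Big(1+\frac tm\Big)^{-2/(d+1)}.$$

This proves part 3. □
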